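# Roots of the Markov product and tail dependence in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the tail dependence of a stationary Markov process at one lag determines its tail dependence at all real lags. Suppose that the copula at lag one has a strict tail density or, more generally, satisfies a two-sided regularity condition and a lower density bound. For every such process that is continuous in probability, we prove that tail dependence functions exist at all lags and form a semigroup under the Markov product. The process is then attracted to a Lévy–Brown–Resnick process in the sense of finite-dimensional distributions. For stochastically monotone processes it suffices that the tail dependence function at lag one exists and is nonarithmetic, and every infinitely divisible tail dependence function occurs. If time may be rescaled, the only further non-idempotent limits of monotone processes are self-similar.

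## 1. Introduction

River levels, temperatures and asset prices evolve in continuous time but are recorded on a grid. A Markov model fitted to such records specifies the copula $C_1$ of two consecutive observations, whose joint extremes are described by the lower tail dependence function

$$\Lambda(\mathbf w;C_1)=\lim_{s\searrow0}\frac{C_1(s\mathbf w)}{s}.$$

One would like to know what this function says about the extremes between the observation times.

The copulas $C_t$ of a stationary Markov process form a semigroup under the Markov product $*$ of Darsow et al. (1992). Siburg and Strothmann (2021a) carried this product over to tail dependence functions. They showed that it reduces dependence, represented it by substochastic operators, and gave sufficient conditions for

$$\Lambda(\cdot\,;D*C)=\Lambda(\cdot\,;D)*\Lambda(\cdot\,;C).\tag{1}$$

Like the theory of tail chains (Smith, 1992; Perfekt, 1994; Resnick and Zeber, 2013; Janssen and Segers, 2014), these results lead from lag one to the integer lags. Shorter lags correspond to roots of $C_1$, and it is not clear that a root has a tail dependence function at all. To our knowledge, the limit theorems available in continuous time either concern particular models (Brown and Resnick, 1977; Engelke and Kabluchko, 2015; Scheffel, 2026) or make assumptions at all small lags (Hult and Lindskog, 2005).

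Our main result, Theorem 5.2, needs assumptions on $C_1$ only. It applies whenever $C_1$ has a strict tail density, and more generally under the conditions of Definitions 3.1 and 4.1. Apart from being stationary, Markov and continuous in probability, the process is arbitrary. We prove that $\Lambda=\Lambda(\cdot\,;C_1)$ is infinitely divisible and that

$$\Lambda(\cdot\,;C_t)=\Lambda^{*t}\qquad\text{for all real }t>0,$$

where the existence of the left-hand side is part of the assertion. All finite-dimensional tail dependence functions are then those of a Lévy–Brown–Resnick process. In particular, we obtain an obstruction to embedding a copula-based Markov chain in continuous time.

For stochastically monotone processes, Theorem 6.1 gives the same conclusion as soon as $\Lambda$ exists and is nonarithmetic. It also treats limits under a rescaling of time. Conversely, every infinitely divisible $\Lambda$ comes from a monotone process.

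There is a classical analogue for convolution: subexponentiality passes to convolution roots (Embrechts et al., 1979), whereas convolution equivalence does not (Watanabe, 2019). Our argument starts from the fact that a root of $C_1$ commutes with $C_1$. The Choquet–Deny theorem then makes its subsequential tail limits homogeneous. Dependence reduction separates the nonzero limits from zero, and continuity in time rules out zero.

Section 2 collects the tools. Section 3 characterizes the copulas $C$ that satisfy (1) for all $D$ and determines the commutant of a tail dependence function. Roots are treated in Section 4, general processes in Section 5 and monotone processes in Section 6.

## 2. Notation and preliminaries

We write $\mathbb R_+=[0,\infty)$ and $\Lambda^+(u,v)=\min\{u,v\}$. The indicator of $[0,u]$ is $\mathbf 1_u$, and $P_u$ is multiplication by $\mathbf 1_u$. Norms and inner products are those of $L^2=L^2(\mathbb R_+)$. "Increasing" and "decreasing" are meant in the weak sense.

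**Definition 2.1.** A *subdistribution function* is a 2-increasing function $F:\mathbb R_+^2\to\mathbb R_+$ that satisfies $F\le\Lambda^+$ and is 1-Lipschitz in each variable. We put $F^\top(u,v)=F(v,u)$ and

$$F^{[a]}(\mathbf w)=\frac{F(a\mathbf w)}{a},\qquad (F*G)(u,v)=\int_0^\infty\partial_2F(u,y)\,\partial_1G(y,v)\,dy.$$

We call $F$ *monotone* if it is concave in its first variable, and a *tail dependence function* if $F^{[a]}=F$ for all $a>0$.

A copula $C$ is identified with the subdistribution function $C(u\wedge1,v\wedge1)$. It is monotone exactly when it is stochastically increasing, and $\Lambda(\cdot\,;C)=\lim_{s\searrow0}C^{[s]}$ when this limit exists. Tail dependence functions are concave, hence monotone. Note that $(F*G)^{[a]}=F^{[a]}*G^{[a]}$.

By Section 6 of Siburg and Strothmann (2021a), each $F$ defines a positive contraction $T_F$ of $L^1$ and $L^\infty$, and thus of $L^2$, with

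$$T_F\mathbf 1_v=\partial_1F(\cdot,v),\qquad T_{F*G}=T_FT_G,\qquad T_{F^\top}=T_F^*.$$

Under pointwise convergence, the subdistribution functions form a compact metrizable space. Since $F(u,v)=\langle\mathbf 1_u,T_F\mathbf 1_v\rangle$, pointwise convergence is weak operator convergence on $L^2$. We say that $F_n\to F$ *strongly* if $T_{F_n}f\to T_Ff$ in $L^2$ for every $f\in L^2$. It suffices to check this for the functions $f=\mathbf 1_v$.

The last two parts of the next lemma adapt results of Siburg and Strothmann (2021a,b).

**Lemma 2.2.** *Let $F_n\to F$ and $G_n\to G$ pointwise.*

1. *If $G_n$ or $F_n^\top$ converges strongly, then $F_n*G_n\to F*G$. If $F_n$ and $G_n$ both converge strongly, so does $F_n*G_n$.*
2. *If all $G_n$ are monotone, then $G_n\to G$ strongly.*
3. *If $G$ is monotone, then $F*G\le G$.*

*Proof.* For 1, write $(F_n*G_n)(u,v)=\langle T_{F_n}^*\mathbf 1_u,T_{G_n}\mathbf 1_v\rangle$. One factor converges weakly and the other in norm. The second statement holds because all operators are contractions.

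For 2, concavity gives $\partial_1G_n(u,v)\to\partial_1G(u,v)$ for almost all $u$. It also gives the square-integrable bound $\partial_1G_n(u,v)\le\min\{1,v/u\}$.

For 3, the function $\partial_2F(u,\cdot)$ has values in $[0,1]$ and integral at most $u$. Its integral against the nonnegative decreasing function $\partial_1G(\cdot,v)$ is therefore at most $\int_0^u\partial_1G(y,v)\,dy$. ∎

We use the familiar random walk representation of the tail chain. For a tail dependence function $\Lambda$, define its *step measure* $\mu$ on $\mathbb R$ by $\mu(\{x:e^x>u\})=\partial_1\Lambda(u,1)$, with the derivative taken from the right. Then

$$\Lambda(u,v)=\int\min\{u,ve^x\}\,\mu(dx),\qquad T_\Lambda f(u)=\int f(ue^{-x})\,\mu(dx).\tag{2}$$

The measures that occur are those with $\mu(\mathbb R)\le1$ and $\int e^x\mu(dx)\le1$, and $*$ corresponds to convolution. The transform

$$\widehat\Lambda(z)=\int e^{zx}\mu(dx),\qquad 0\le\operatorname{Re}z\le1,$$

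is multiplicative under $*$ and analytic in the open strip. Its values on $(0,1)$ lie in $[0,1]$ and determine $\Lambda$.

For $f\in L^2$, let $\tilde f(\omega)=\int e^{i\omega y}e^{y/2}f(e^y)\,dy$ in the sense of Plancherel. By (2),

$$\widetilde{T_\Lambda f}(\omega)=\widehat\Lambda(\tfrac12+i\omega)\,\tilde f(\omega).\tag{3}$$

If $\Lambda\ne0$, this multiplier has only isolated zeros. Hence $T_\Lambda$ *has dense range whenever* $\Lambda\neq0$.

**Definition 2.3.** A tail dependence function $\Lambda$ is *arithmetic* if $\mu$ is concentrated on $d\mathbb Z$ for some $d>0$. This includes $\Lambda=0$. It is *infinitely divisible* if $\mu\ne0$ and $\mu/\mu(\mathbb R)$ is an infinitely divisible law.

In the latter case, the powers $\mu^{*t}$ are the laws of a killed Lévy process $\xi$, which we set equal to $-\infty$ after killing. We write

$$\Lambda^{*t}(u,v)=\mathbb E\min\{u,ve^{\xi_t}\},\qquad\theta=-\log\widehat\Lambda(1)\ge0.$$

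The transform of $\Lambda^{*t}$ on $[0,1]$ is $\widehat\Lambda^{\,t}$.

From now on, a *Markov process* is a stationary Markov process $(U_t)_{t\ge0}$ with uniform margins that is continuous in probability. Other continuous margins and upper tails reduce to this setting by a monotone transformation. The copulas $C_t$ of $(U_0,U_t)$ depend continuously on $t$ and satisfy $C_{t+r}=C_t*C_r$. Conversely, every semigroup of copulas with $C_t(u,v)\to\min\{u,v\}$ as $t\searrow0$ defines such a process. The process is *monotone* if every $C_t$ is.

## 3. Products and commutants

**Definition 3.1.** A copula $C$ is *regular* if it has a tail dependence function $\Lambda$ and $C^{[s]}\to\Lambda$ strongly as $s\searrow0$.

By Lemma 2.2, a monotone copula with a tail dependence function is regular. The Sobolev-type condition in Theorem 3.7 of Siburg and Strothmann (2021a) also implies regularity, since it asks for $L^1$-convergence of the uniformly bounded functions $T_{C^{[s]}}\mathbf 1_v$. Regularity is exactly what (1) requires, and it is decided by a single number.

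**Theorem 3.2.** *For a copula $C$ with tail dependence function $\Lambda$, the following are equivalent.*

1. *$C$ is regular.*
2. *Equation (1) holds for every copula $D$ that has a tail dependence function.*
3. *$\lim_{s\searrow0}(C^\top*C)(s,s)/s=(\Lambda^\top*\Lambda)(1,1)$.*

*If these conditions hold and $\Lambda\ne0$, then $D$ has a tail dependence function if and only if $D*C$ has one.*

*Proof.* Lemma 2.2 shows that 1 implies 2, and the choice $D=C^\top$ shows that 2 implies 3. Under 3,

$$\|T_{C^{[s]}}\mathbf 1_v\|^2=\frac{(C^\top*C)(sv,sv)}s\longrightarrow(\Lambda^\top*\Lambda)(v,v)=\|T_\Lambda\mathbf 1_v\|^2.$$

Weak convergence together with convergence of the norms gives 1.

Finally, let $D*C$ have tail dependence function $\Lambda'$. Every limit point $G$ of $D^{[s]}$ satisfies $T_GT_\Lambda=T_{\Lambda'}$. Since $T_\Lambda$ has dense range, there is only one limit point. ∎

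In the inverse problems of Jacobsen et al. (2009), a single zero of a Mellin transform obstructs cancellation. Here the uniform margins place the problem in $L^2$, where isolated zeros do no harm.

The next result is the source of homogeneity in all that follows. We use the theorem of Choquet and Deny (1960): if $\pi$ is a probability measure on $\mathbb R$ and $\psi$ is a bounded continuous solution of $\psi(y)=\int\psi(y-x)\,\pi(dx)$, then every point of $\operatorname{supp}\pi$ is a period of $\psi$.

**Theorem 3.3.** *Let $\Lambda\ne0$ be a tail dependence function with step measure $\mu$. A subdistribution function $F$ satisfies $F*\Lambda=\Lambda*F$ if and only if $F^{[e^x]}=F$ for all $x\in\operatorname{supp}\mu$. In particular, if $\Lambda$ is nonarithmetic, then $F$ commutes with $\Lambda$ if and only if $F$ is a tail dependence function.*

*Proof.* By (2),

$$(F*\Lambda)(u,v)=\int F(u,ve^x)\,\mu(dx),\qquad(\Lambda*F)(u,v)=\int e^xF(ue^{-x},v)\,\mu(dx).$$

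The integrands agree when $F^{[e^x]}=F$, which proves sufficiency.

For necessity, fix $z\in(0,1)$ and put

$$\psi_z(y)=\int_0^\infty F^{[e^y]}(1,w)\,w^{-z-1}\,dw.$$

Since $F\le\Lambda^+$, this function is bounded and continuous. Moreover, $\int_0^\infty F(u,v)v^{-z-1}dv=u^{1-z}\psi_z(\log u)$. Integrating the identity $F*\Lambda=\Lambda*F$ against $v^{-z-1}dv$ therefore yields

$$\widehat\Lambda(z)\,\psi_z(y)=\int\psi_z(y-x)\,e^{zx}\mu(dx).$$

Apply the Choquet–Deny theorem to $e^{zx}\mu(dx)/\widehat\Lambda(z)$. For $x\in\operatorname{supp}\mu$, it gives $\psi_z(y+x)=\psi_z(y)$ for all $y$ and all $z\in(0,1)$. By uniqueness of Mellin transforms, $F^{[e^{y+x}]}(1,\cdot)=F^{[e^y]}(1,\cdot)$ for all $y$, that is, $F^{[e^x]}=F$.

The points $x$ with this property form a closed subgroup of $\mathbb R$, which proves the last statement. ∎

## 4. Roots of the Markov product

Theorem 3.3 shows that certain limit points are homogeneous. To multiply them we need strong convergence, which will follow from a lower bound of Doeblin type.

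**Definition 4.1.** A copula $C$ is *tail nonsingular* if some version $c$ of the density of its absolutely continuous part satisfies

$$\liminf_{u\searrow0}u\,c(u,bu)\ge\varepsilon\qquad\text{for all }b\in B,$$

for some $\varepsilon>0$ and some Borel set $B\subset(0,\infty)$ of positive measure.

**Remark 4.2.** We say that $C$ has a *strict tail density* if $s\,c(s\mathbf w)$ converges on $(0,\infty)^2$ to a density of $\Lambda=\Lambda(\cdot\,;C)$, and $\Lambda$ is strict, that is, $\Lambda(u,\infty)=\Lambda(\infty,u)=u$. The Clayton and survival Gumbel copulas are examples.

Such a copula is tail nonsingular, and both $C$ and $C^\top$ are regular. Indeed, for $s_n\to0$, Fatou's lemma gives $\liminf_nT_{C^{[s_n]}}\mathbf 1_v\ge T_\Lambda\mathbf 1_v$ almost everywhere. The functions on the left have integral at most $v=\int T_\Lambda\mathbf 1_v$. By Scheffé's argument they converge in $L^1$, and hence in $L^2$.

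**Lemma 4.3.** *Let $C$ be tail nonsingular, let $C$ and $C^\top$ be regular, and put $\Lambda=\Lambda(\cdot\,;C)$. Then $\Lambda$ is nonarithmetic. Suppose that $s_n\to0$ and that $A_n,B_n$ are copulas with*

$$A_n*B_n=B_n*A_n=C,\qquad A_n^{[s_n]}\to G\ \text{ pointwise}.$$

*Then either $G=0$, or $G$ is a tail dependence function with $G\ge\Lambda$ and the convergence is strong.*

*Proof.* It suffices to argue along a subsequence of any given subsequence, so we may assume that $B_n^{[s_n]}\to H$. Let $X_n,Y_n,S_n$ be the operators of $A_n^{[s_n]},B_n^{[s_n]},C^{[s_n]}$, and let $X,Y,S$ be those of $G,H,\Lambda$.

*Step 1: a smoothing part of $S$.* We may assume that the set $B$ of Definition 4.1 is compact. Let $K$ and $K_n$ be the integral operators with kernels

$$\kappa(u,v)=\frac\varepsilon u\,\mathbf 1_{\{v/u\in B\}}\qquad\text{and}\qquad\min\{\kappa(u,v),\,s_nc(s_nu,s_nv)\}.$$

Then $0\le K_n\le S_n$ and $K_n\le K$. By dominated convergence, $K_n^*\to K^*$ strongly, and so $K\le S$.

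Since $Kf(u)=\varepsilon\int_Bf(ub)\,db$, the operator $K$ has the form (2) with a nonzero absolutely continuous measure $\mu_0\le\mu$. Thus $\Lambda$ is nonarithmetic, and by (3),

$$\|S-K\|\le\beta_0:=\int e^{x/2}(\mu-\mu_0)(dx)<\widehat\Lambda(\tfrac12).$$

The operators $X_n$ and $Y_n$ commute with $S_n$. As $S_n$ and $S_n^*$ converge strongly, $X$ and $Y$ commute with $S$. By Theorem 3.3, $G$ and $H$ are tail dependence functions.

*Step 2: local strong convergence.* We show that

$$P_RX_nf\to P_RXf\quad\text{and}\quad P_RY_nf\to P_RYf\quad\text{in }L^2\tag{4}$$

for all $R>0$ and $f\in L^2$. By symmetry it suffices to treat $X_n$. For $f,g\in L^2$ with $g\ge0$, put

$$N(g,f)=\limsup_{n\to\infty}\,\langle g,|X_nf-Xf|\rangle.$$

This is a seminorm in $f$. Positivity and weak convergence give

$$N(g,f)\le2\langle X^*g,|f|\rangle\le2\|g\|\|f\|.\tag{5}$$

Let $d_n=X_nf-Xf$, which tends to zero weakly. The commutation relations and the strong convergence of $S_n$ give $X_nSf-XSf=S_nd_n+o(1)$ in $L^2$. Furthermore,

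$$|S_nd_n|\le|Kd_n|+(K-K_n)|d_n|+(S_n-K_n)|d_n|.$$

Pair this inequality with $g$. Since $\kappa(u,\cdot)\in L^2$ for $u>0$, the sequence $|Kd_n|$ tends to zero pointwise. Being bounded in $L^2$, it also tends to zero weakly. In the other two terms, $(K-K_n)^*g\to0$ and $(S_n-K_n)^*g\to(S-K)^*g$ in norm. Hence $N(g,Sf)\le N((S-K)^*g,f)$. Iterating and using (5), we obtain

$$N(g,S^kf)\le2\beta_0^k\,\|g\|\|f\|.\tag{6}$$

Choose $\beta>\beta_0$ and $\delta>0$ such that $|\widehat\Lambda(\frac12+i\omega)|\ge\beta$ for $|\omega|\le\delta$. Let $\mathcal B$ be the space of all $f\in L^2$ for which $\tilde f$ vanishes outside $[-\delta,\delta]$. By (3), each $f\in\mathcal B$ can be written as $S^kf_k$ with $\|f_k\|\le\beta^{-k}\|f\|$. Letting $k\to\infty$ in (6) shows that $N(g,\cdot)$ vanishes on $\mathcal B$.

The space $\mathcal B$ is dense in $L^1(\min\{1,1/v\}\,dv)$. Indeed, a continuous functional that annihilates $\mathcal B$ has the form $f\mapsto\int f\phi\,dv$ with $|\phi(v)|\le M\min\{1,1/v\}$. By Plancherel's theorem, $\tilde\phi=0$ on $[-\delta,\delta]$. Since $|e^{y/2}\phi(e^y)|\le Me^{-|y|/2}$, the function $\tilde\phi$ is analytic, and so $\phi=0$.

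As $G$ is concave, $X^*\mathbf 1_R(v)=\partial_2G(R,v)\le\min\{1,R/v\}$. By (5), the seminorm $N(\mathbf 1_R,\cdot)$ is continuous for the weighted $L^1$-norm, and it therefore vanishes on all of $L^2$. This proves (4) with convergence in $L^1$. For bounded $f$, convergence in $L^2$ follows, and such $f$ are dense.

*Step 3: no mass escapes.* Suppose that $G\ne0$. Positivity and $S_n=Y_nX_n$ give, for all $u,Q,R>0$,

$$0\le(I-P_R)Y_nP_QX_n\mathbf 1_u\le(I-P_R)S_n\mathbf 1_u.$$

Let $n\to\infty$, using (4), and then let $Q\to\infty$. This yields

$$\limsup_{n\to\infty}\|(I-P_R)Y_nX\mathbf 1_u\|\le\|(I-P_R)S\mathbf 1_u\|.$$

The right-hand side tends to zero as $R\to\infty$. Together with (4), this shows that $Y_nX\mathbf 1_u\to YX\mathbf 1_u$ in $L^2$. Since $X$ has dense range, $Y_n\to Y$ strongly.

By Lemma 2.2, $\Lambda=G*H$, and so $H\ne0$. Exchanging the roles of the two factors shows that $X_n\to X$ strongly. Finally, $\Lambda=H*G\le G$. ∎

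**Theorem 4.4.** *Let $C=D^{*k}$ for a copula $D$ and an integer $k\geq2$, and let $C$ have tail dependence function $\Lambda$.*

1. *If $D$ is monotone and $\Lambda$ is nonarithmetic, then $D$ has a tail dependence function $G$, and $G^{*k}=\Lambda$.*
2. *If $C$ is tail nonsingular and $C,C^\top$ are regular, then $D$ has a tail dependence function $G$, and $G=0$ or $G^{*k}=\Lambda$.*

*Proof.* Let $G$ be a strong limit of $D^{[s_n]}$ with $s_n\to0$. Then $G^{*k}=\Lambda$, so $G$ commutes with $\Lambda$ and is a tail dependence function. It is determined by $\widehat G=\widehat\Lambda^{1/k}$ on $(0,1)$.

In case 1, every limit point is a strong limit. In case 2, Lemma 4.3 shows that the only other possible limit point is $0$. The set of limit points of the continuous curve $s\mapsto D^{[s]}$ in a compact metric space is connected, so it is a single point. ∎

## 5. Tail dependence in continuous time

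We allow a time scale $\tau(s)>0$ and write

$$F^s_t=C_{t\tau(s)}^{[s]},\qquad\text{so that}\qquad F^s_{t+r}=F^s_t*F^s_r.$$

The case of fixed lags is $\tau\equiv1$.

**Proposition 5.1.** *Suppose that $F_1^s\to\Lambda$ as $s\searrow0$, where $\Lambda$ is a nonarithmetic tail dependence function. Suppose also that $(F_t^{s_n})$ has a strongly convergent subsequence whenever $0<t\le1$ and $s_n\to0$. Then $\Lambda$ is infinitely divisible, and $F_t^s\to\Lambda^{*t}$ strongly for every $t>0$.*

*Proof.* By taking products, the compactness assumption extends to all $t>0$. Every limit point of any $F^s_t$ is thus a strong limit and commutes with $\Lambda$. By Theorem 3.3, it is a tail dependence function.

Let $F_t^{s_n}\to G$, and let $k,l$ be positive integers. If $kt<l$, then $\Lambda^{*l}=G^{*k}*H$ for a limit point $H$ of $F^{s_n}_{l-kt}$. Hence $\widehat\Lambda^{\,l}\le\widehat G^{\,k}$ on $(0,1)$. If $kt>l$, the reverse inequality follows in the same way.

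Therefore $\widehat G=\widehat\Lambda^{\,t}$ on $(0,1)$, which determines $G$. The choices $t=1/k$ show that $\Lambda$ is infinitely divisible. ∎

We can now prove the main result.

**Theorem 5.2.** *Let $U$ be a stationary Markov process with uniform margins that is continuous in probability. Suppose that $C_1$ is tail nonsingular and that $C_1$ and $C_1^\top$ are regular, as is the case if $C_1$ has a strict tail density. Then $\Lambda=\Lambda(\cdot\,;C_1)$ is infinitely divisible. For every $t>0$, the copula $C_t$ is regular and*

$$\Lambda(\cdot\,;C_t)=\Lambda^{*t}.$$

*Proof.* For any $h_n\in[0,1]$, Lemma 4.3 applies to $A_n=C_{h_n}$ and $B_n=C_{1-h_n}$. Hence, for $s_n\to0$, no limit point of the numbers $C_{h_n}^{[s_n]}(1,1)$ lies strictly between $0$ and $\lambda:=\Lambda(1,1)>0$.

Suppose that $C_t^{[s_n]}\to0$ for some $t\in(0,1]$. The function $h\mapsto C_h^{[s_n]}(1,1)$ is continuous and equals $1$ at $h=0$. For large $n$, it therefore takes the value $\lambda/2$ at some $h_n\in(0,t)$, which is a contradiction.

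So zero is never a limit point of $C_t^{[s]}$, and by Lemma 4.3 every limit point is a strong limit. Proposition 5.1 completes the proof. ∎

Strong convergence also controls all finite-dimensional distributions. Let $U^1,U^2,\dots$ be independent copies of $U$, and put

$$M_n(t)=n\min_{j\le n}U^j_{t\tau(1/n)}.$$

**Corollary 5.3.** *If $F_t^s$ converges strongly for every $t>0$, then the finite-dimensional distributions of $M_n$ converge. If the limits are $\Lambda^{*t}$, as in Theorem 5.2, then for $0\le t_1<\dots<t_d$,*

$$\lim_{s\searrow0}\frac1s\,\mathbb P\big(U_{t_i\tau(s)}\le sw_i\text{ for all }i\big)=\mathbb E\min_{i\le d}w_i\exp(\xi_{t_i-t_1}).\tag{7}$$

*In this case the limit of $-\log M_n$ is the Lévy–Brown–Resnick process driven by $\xi$.*

*Proof.* Let $T^s_t$ be the operator of $F^s_t$. By the Markov property, for small $s$ the expression under the limit in (7) equals

$$\big\langle\mathbf 1_{w_1},\,T^s_{t_2-t_1}P_{w_2}T^s_{t_3-t_2}\cdots P_{w_{d-1}}T^s_{t_d-t_{d-1}}\mathbf 1_{w_d}\big\rangle.$$

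This converges because all factors are strongly convergent contractions. By inclusion–exclusion, $n\,\mathbb P(U_{t_i\tau(1/n)}\le w_i/n\text{ for some }i)$ has a limit $V(\mathbf w)$. Hence $\mathbb P(M_n(t_i)>w_i\text{ for all }i)\to e^{-V(\mathbf w)}$.

If the limits are $\Lambda^{*t}$, then by (2) the inner product tends to

$$\int_0^\infty\mathbb P\big(u\le w_i\exp(\xi_{t_i-t_1})\text{ for all }i\big)\,du,$$

which is (7). These numbers specify the exponent measure of the Lévy–Brown–Resnick process; see Theorem 1.5 of Engelke and Kabluchko (2015), who extend a construction of Stoev (2008). ∎

**Example.** Let $C_1$ be the Clayton copula with parameter $\alpha>0$. Then $\mu(\{e^x>u\})=(1+u^\alpha)^{-1-1/\alpha}$. Any Markov process with this copula at lag one has a tail dependence function at every lag $t$, with transform

$$\left(\frac{\Gamma(1+z/\alpha)\,\Gamma(1+(1-z)/\alpha)}{\Gamma(1+1/\alpha)}\right)^t,\qquad0<z<1.$$

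**Example.** Let $C_\Lambda$ be the survival copula of the extreme-value copula $uv\exp\Lambda(-\log u,-\log v)$. It has tail dependence function $\Lambda$. Both $C_\Lambda$ and $C_\Lambda^\top$ are monotone (Garralda-Guillem, 2000), hence regular.

Take $\mu(dx)=\frac13\,dx$ on $[-1,1]$. The density of $C_\Lambda$ is at least $\partial_1\partial_2\Lambda(-\log(1-u),-\log(1-v))$, so $C_\Lambda$ is tail nonsingular. A nondegenerate law with bounded support is not infinitely divisible. Therefore the chain generated by $C_\Lambda$ cannot be embedded in any stationary Markov process that is continuous in probability.

The next two examples show that neither tail nonsingularity nor regularity can be omitted from Theorem 5.2. Both encode a two-dimensional stationary Markov process by a measure-preserving bijection $\Psi$, modulo null sets, onto $(0,1)$. This preserves the Markov property and, by Lusin's theorem, continuity in probability. We write $I_j=(\frac1{j+1},\frac1j]$.

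**Example (without tail nonsingularity).** Let $\Lambda$ be arbitrary. Let $(W_k)$ be the stationary chain with copula $C_\Lambda$, and let $\Theta$ be an independent uniform variable. Choose $\Psi$ so that it maps $I_j\times[0,1)$ onto $I_j$, and put

$$U_t=\Psi\big(W_{\lfloor t+\Theta\rfloor},\,(t+\Theta)\bmod1\big).$$

We have $\Psi(w,\vartheta)/w\to1$ uniformly as $w\to0$. Hence $C_1$, $C_1^\top*C_1$ and $C_1*C_1^\top$ have the same tail dependence functions as the corresponding copulas built from $C_\Lambda$. By Theorem 3.2, $C_1$ and $C_1^\top$ are regular. However, $\Lambda$ need not be infinitely divisible.

**Example (without regularity).** Let $(W_k)$ be a stationary chain with a Clayton density $c$. Hold the state $W_k$ for the time $1+\max\{W_{k-1},W_k\}\eta_k$, where the $\eta_k$ are independent of the chain and of each other, and uniform on $[-\frac14,\frac14]$. The current state $y$ and the residual holding time $r$ form a Markov process. Its stationary density equals $1$ for $r<\frac34$.

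Let $\Omega=\{(y,r):|r-\frac12|<y/8\}$. Starting from $\Omega$, exactly one transition occurs within one unit of time. At lag one, the joint density on $\Omega\times\Omega$ is therefore $2c(y,y')/\max\{y,y'\}$.

Let $\Psi$ map $\Omega\cap\{y\in I_j\}$ onto $\{y^2/8:y\in I_j\}$, so that $y\sim\sqrt{8u}$ as $u=\Psi(y,r)\to0$. The density $c_1$ of $C_1$ near the origin then has the property that $s\,c_1(s\mathbf w)$ converges locally uniformly on $(0,\infty)^2$ to a positive function. Thus $C_1$ is tail nonsingular and has a nonzero tail dependence function.

Half a unit of time after a visit to $\Omega$, however, we have $r<\frac18$ or $r>\frac58$. Hence $C_{1/2}(\frac18,\frac18)=0$ and $\Lambda(\cdot\,;C_{1/2})=0$.

## 6. Monotone Markov processes

For monotone processes no density is needed, and we can treat general limits under an arbitrary time scale. If $\tau(s)$ depends only on $\lfloor1/s\rfloor$, convergence of $F_1^s$ says precisely that $(M_n(0),M_n(1))$ converges in law.

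**Theorem 6.1.** *Let $U$ be a monotone Markov process, and suppose that $F_1^s\to F$ as $s\searrow0$. Assume that $F*F\ne F$ and that $F$ is not an arithmetic tail dependence function. Then $F_t^s$ converges strongly to a limit $F_t$ for every $t>0$, and exactly one of the following holds.*

1. *$F$ is an infinitely divisible tail dependence function, and $F_t=F^{*t}$.*
2. *$F$ is not a tail dependence function, and there is $\gamma\ne0$ such that $\tau(as)/\tau(s)\to a^\gamma$ for all $a>0$ and $F_t=F^{[t^{-1/\gamma}]}$.*

*In particular, if $C_1$ has a nonarithmetic tail dependence function $\Lambda$, then $\Lambda$ is infinitely divisible and $\Lambda(\cdot\,;C_t)=\Lambda^{*t}$ for all $t>0$.*

Corollary 5.3 applies in both cases. In case 2, the limit semigroup has the scaling property of the self-similar Markov processes of Lamperti (1972).

*Proof.* If $F$ is a tail dependence function, apply Lemma 2.2 and Proposition 5.1. This also proves the last statement. Assume from now on that $F$ is not a tail dependence function.

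Put $r_s(a)=\tau(s/a)/\tau(s)$. For every positive integer $k$,

$$F^s_{kr_s(a)}=\big(F_k^{s/a}\big)^{[a]}\longrightarrow(F^{*k})^{[a]}.\tag{8}$$

By Lemma 2.2, $F_t^s$ decreases in $t$. Hence, for positive integers $k,l$,

$$k\,r_s(a)\ge l\ \text{ along some sequence }s\to0\quad\Longrightarrow\quad(F^{*k})^{[a]}\le F^{*l},\tag{9}$$

and likewise with both inequalities reversed. In particular, every $F^{[a]}$ is comparable with every $F^{*l}$ in the pointwise order.

*Step 1: the dilations of $F$ are strictly ordered.* The set $A=\{x:F^{[e^x]}\le F\}$ is a closed additive semigroup with $A\cup(-A)=\mathbb R$. It contains arbitrarily small nonzero numbers of one sign $\sigma\in\{-1,1\}$, and hence the whole half-line $\sigma\mathbb R_+$. Thus $G_x:=F^{[e^{\sigma x}]}$ decreases in $x\in\mathbb R$.

The map $x\mapsto G_x$ is injective. Otherwise it would be periodic and decreasing, hence constant, and $F$ would be a tail dependence function. We write $\rho_s(x)=r_s(e^{\sigma x})$.

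*Step 2: $\liminf_{s\to0}\rho_s(1)>1$.* Otherwise there are $s_n\to0$ and positive $h_n\to0$ with $\rho_{s_n}(1)\le1+h_n$. We may assume that $F^{s_n}_{h_n}\to H$. Then $G_1\ge H*F$.

For every $j$, we have $F=H^{*j}*H_j$, where $H_j$ is a limit point of $F^{s_n}_{1-jh_n}$. All these functions are monotone. By Lemma 2.2, the powers $H^{*j}$ decrease to some $E$ with $H*E=E$, and $F=E*H'$ for a limit point $H'$ of $(H_j)$. Hence $H*F=F$, and so $G_1\ge G_0$. This contradicts Step 1.

*Step 3: the powers of $F$ are dilations.* We have $\rho_s(j)=\prod_{i=0}^{j-1}\rho_{se^{-\sigma i}}(1)$. By Step 2 and (9), for each $k$ there is a $j$ with $G_j\le F^{*k}\le G_0$. The closed sets $\{x:G_x\le F^{*k}\}$ and $\{x:G_x\ge F^{*k}\}$ are therefore nonempty, and they cover $\mathbb R$. So they intersect, and $F^{*k}=G_{\ell(k)}$ for a unique $\ell(k)$.

The function $\ell$ is increasing. Since dilations respect $*$, it satisfies $\ell(kl)=\ell(k)+\ell(l)$. Comparing powers of $k$ with powers of $2$ gives $\ell(k)=\beta\log k$ for a constant $\beta$. We have $\beta>0$ because $F*F\ne F$.

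*Step 4: conclusion.* Now (9) says that $k\rho_s(x)\ge l$ along a sequence implies $x\ge\beta\log(l/k)$, and likewise with the inequalities reversed. Thus $\rho_s(x)\to e^{x/\beta}$.

By (8), $F^s_{\rho_s(x)}\to G_x$. Since $F^s_t$ decreases in $t$ and $G_x$ is continuous in $x$, it follows that $F_t^s\to G_{\beta\log t}$. This is case 2 with $\gamma=-\sigma/\beta$. The convergence is strong by Lemma 2.2. ∎

For a monotone process, one lag also determines the probability of an extreme value anywhere in a time interval.

**Corollary 6.2.** *Let the Markov process $U$ be right-continuous and strong Markov, with transition probabilities $p_t(x,[0,v])$ that decrease in $x$. Suppose that $C_1$ has a nonarithmetic tail dependence function $\Lambda$, and put $m(r)=\mathbb E\sup_{t\le r}e^{\xi_t}$. Then, for every $b>0$,*

$$\lim_{s\searrow0}\frac1s\,\mathbb P\Big(\inf_{t\le b}U_t<s\Big)=m(b)+\theta\int_0^bm(r)\,dr<\infty.$$

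*Proof.* Call the right-hand side $J$. Consider the paths given by $V_t=ue^{-\xi_{t-r}}$ for $t\ge r$ and $V_t=\infty$ for $t<r$, under the measure $\mathcal N=du\otimes(\delta_0+\theta\,dr)\otimes\mathbb P$. Since $\mathbb Ee^{\xi_t}=e^{-\theta t}$, we have $\mathcal N(V_t\le v)=v$. Hence $\mathcal N(V_{t_i}\le w_i\text{ for all }i)$ is the right-hand side of (7).

Let $h=b2^{-j}$ and $\Gamma=\{0,h,\dots,b\}$. By Theorem 6.1, Corollary 5.3 and inclusion–exclusion,

$$\frac1s\,\mathbb P\Big(\min_\Gamma U\le as\Big)\longrightarrow aJ_h,\qquad J_h:=\mathcal N\Big(\min_\Gamma V\le1\Big).$$

By right-continuity, $J_h\uparrow J$ as $h\to0$. Taking $a<1$ close to $1$ gives the lower bound.

For the upper bound, fix $a>1$. At the entrance time into $[0,s)$, the process is at most $s$. For $x\le s$ and $r\le h$, monotonicity gives

$$p_r(x,[0,as])\ge\frac{C_r^{[s]}(a,a)-C_r^{[s]}(1,a)}{a-1}\ge\frac{C_h^{[s]}(a,a)-1}{a-1}.$$

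Apply the strong Markov property between the entrance time and the next point of $\Gamma$. For small $h$, this yields

$$\limsup_{s\searrow0}\frac1s\,\mathbb P\Big(\inf_{t\le b}U_t<s\Big)\le\frac{a-1}{a\Lambda^{*h}(1,1)-1}\,aJ_h<\infty.$$

Now let $h\to0$, so that $\Lambda^{*h}(1,1)\to1$, and then let $a\to1$. ∎

It remains to show that infinite divisibility is the only restriction. The construction uses the duality of Siegmund (1976).

**Theorem 6.3.** *For every infinitely divisible tail dependence function $\Lambda$, there is a monotone Markov process with $\Lambda(\cdot\,;C_t)=\Lambda^{*t}$ for all $t>0$. Consequently, a nonarithmetic tail dependence function occurs at lag one of a monotone Markov process if and only if it is infinitely divisible.*

*Proof.* Let $\nu$ be the Lévy measure of $\xi$ on $\mathbb R$. For $0\le v<1$, put

$$o(v)=\int(ve^x-1)^+\nu(dx),\qquad q(v)=\frac{\theta v+o(v)}{1-v}.$$

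Both functions are finite and increasing. Let $Z_t=ve^{\xi_t}$. Let $\zeta$ be the first time at which $Z_t\ge1$ or $\int_0^tq(Z_r)\,dr$ reaches an independent standard exponential variable. Define $Y_t^v=Z_t$ for $t<\zeta$ and $Y^v_t=1$ afterwards, and put $Y^1\equiv1$.

This is a time-homogeneous Markov family on $[0,1]$, and $Y_t^v$ increases in $v$ pathwise. Moreover,

$$Y^v_t=Z_{t\wedge\zeta}-(Z_\zeta-1)^+\mathbf 1_{\{\zeta\le t\}}+(1-Z_\zeta)^+\mathbf 1_{\{\zeta\le t\}}.$$

The process $Z_t+\theta\int_0^tZ_r\,dr$ is a martingale. Optional stopping and the compensation formula therefore give

$$\mathbb EY_t^v=v+\mathbb E\int_0^{t\wedge\zeta}\big(-\theta Z_r-o(Z_r)+(1-Z_r)q(Z_r)\big)\,dr=v.$$

It follows that $C_t(u,v):=\mathbb E\min\{u,Y_t^v\}$ is a monotone copula. Right-continuity gives $C_t(u,v)\to\min\{u,v\}$ as $t\searrow0$. Since $T_{C_t}\mathbf 1_v=\mathbb E\,\mathbf 1_{Y_t^v}$, the Markov property of $Y$ yields $C_r*C_t=C_{r+t}$.

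Finally, $\mathbb P(\zeta\le t)\le\mathbb EY^v_t=v$. Hence $|C_t(u,v)-\Lambda^{*t}(u,v)|\le uv$, which proves the first statement. The second follows from Theorem 6.1. ∎

The arithmetic case must be excluded from Theorem 6.1.

**Example.** Let $g(v)=v/(1+\frac1{10}\cos(2\pi\log v))$, which is increasing, and let $\varphi_t$ be the flow of $\dot v=-g(v)$. Repeat the preceding construction with $Z_t=\varphi_t(v)$ and $q(v)=g(v)/(1-v)$. This gives a monotone Markov process with

$$|C_t(u,v)-\min\{u,\varphi_t(v)\}|\le uv.$$

Along the flow, $\log v+\frac1{20\pi}\sin(2\pi\log v)$ decreases at unit speed. Therefore $\varphi_1(v)=v/e$, and $C_1$ has the arithmetic tail dependence function $\min\{u,v/e\}$. On the other hand, $\varphi_{1/2}(s)/s$ is a nonconstant periodic function of $\log s$. Thus $C_{1/2}(s,s)/s$ has no limit as $s\searrow0$.
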